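# Tracking Recurring Comparators under Coordinate Losses: The Exponent 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Assos, Brahmbhatt and Hazan asked how well an efficient learner can compete with a comparator that switches $k$ times among $m$ points of $\mathbb R^d$. For exp-concave losses they gave an upper bound of $\widetilde O(kd)$ and a conditional lower bound of $(k\sqrt d)^{1-o(1)}$. Their lower bound uses only the coordinate losses $\frac18(x_\ell-y)^2$.

We study how far that bound can be raised for these losses. We give a deterministic polynomial-time learner with regret $\widetilde O(d\sqrt{mk}+kd^{3/4})$ against arbitrary coordinates and labels. We then construct instances with $m=2$ on which regret $kd^{3/4-\varepsilon}$ would solve an explicit planted detection problem, and prove that all statistics of degree $d^{\Omega(1)}$ fail on that problem. If the problem is also hard for polynomial time, the optimal efficient regret for constant $m\ge2$ and $k\ge\sqrt d$ is $kd^{3/4\pm o(1)}$.

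## 1 Introduction

In online convex optimization (OCO), a learner picks $x_t\in\mathcal K\subseteq\mathbb R^d$ and then pays a convex loss $f_t(x_t)$. Its regret against a path $u_{1:T}$ is
$$\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
Following Bousquet and Warmuth (2002), we consider paths with at most $k$ switches and at most $m$ distinct points.

For exp-concave losses, exponential time suffices for regret $\widetilde O(md+k)$, while efficient restarting methods give $\widetilde O(kd)$. Assos, Brahmbhatt and Hazan (2026), henceforth ABH, proved that some of this gap is unavoidable. Under the hypergraphic planted-clique (HPC) conjecture, efficient learners suffer $(k\sqrt d)^{1-o(1)}$ regret already for $m=2$.

Their hard instances consist of *coordinate losses*
$$f_t(x)=\tfrac18(x_{\ell_t}-y_t)^2,\qquad \ell_t\in[d],\quad y_t\in[-1,1].$$
This is square-loss prediction with a table of $d$ entries, one of which is queried in each round. Even here, their bounds leave the cost of a switch anywhere between $\sqrt d$ and $d$. This leads to our question:

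> *What does a switch cost an efficient learner under coordinate losses?*

### 1.1 Overview of Our Results

**Efficient upper bound.** Theorem 4.1 gives a polynomial-time learner with regret
$$\widetilde O\big(d\sqrt{mk}+kd^{3/4}\big)\le\widetilde O\big(md^{5/4}+kd^{3/4}\big).$$
The coordinates and labels may be chosen adaptively. The result also covers other exp-concave losses with diagonal curvature. Hence no hardness assumption can raise the ABH bound to $kd$ within this class.

**Computational lower bound.** We define a *planted-forest* detection problem and prove two unconditional statements about it:

- Statistics of degree $d^{\Omega(1)}$ do not distinguish its two distributions (Theorem 5.2).
- An efficient learner with regret $\widetilde O(kd^{3/4-\varepsilon})$ would distinguish them in polynomial time (the proof of Theorem 5.3).

The conclusion for *all* polynomial-time learners requires this problem to be hard (Conjecture 5.1). That is a new assumption, and we do not derive it from HPC.

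Under the conjecture, the efficient regret exponent along $k=\Theta(d^\theta)$ is exactly $\theta+3/4$ for every $\theta\ge1/2$. This includes the whole range in which ABH obtain a separation. The separation itself extends to every $\theta>1/4$. For $\theta<1/2$ our two bounds do not match.

**Table 1.** Coordinate losses on the unit ball, for constant $m\ge2$ and $k\ge1$.

| | Polynomial-time upper bound | Computational lower bound | Assumption for the lower bound |
|---|---|---|---|
| ABH | $\widetilde O(kd)$ | $(k\sqrt d)^{1-o(1)}$ | HPC |
| This paper | $\widetilde O(d\sqrt k+kd^{3/4})$ | $kd^{3/4-\varepsilon}$ | Planted forest |

### 1.2 From Pairwise Correlations to Regret

Here is the idea behind the learner. Suppose each coordinate appears at most once per segment, and let $W_j$ be the vector of the learner's residuals on segment $j$. Regret against a recurring point $u\in[-1,1]^d$ is governed by $\langle\sum_jW_j,u\rangle$, where the sum runs over the segments that use $u$.

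There are exponentially many sets of segments, but at most $T^4$ pairs of intervals. An efficient learner can therefore force $\langle W_i,W_j\rangle\le\widetilde O(\sqrt d)$ for all disjoint pairs at once. Cauchy–Schwarz then gives
$$\Big\langle\sum_jW_j,u\Big\rangle\le\sqrt d\cdot\widetilde O\Big(\sqrt{kd+k^2\sqrt d}\Big)=\widetilde O\big(d\sqrt k+kd^{3/4}\big).$$
When coordinates repeat, residual sums can grow polynomially with $T$. We replace each sum by a truncated function of the comparator's value, whose norm stays polylogarithmic.

### 1.3 Overview of the Hardness Construction

We want a block that touches nearly $d$ coordinates, of which about $d^{3/4}$ carry signal. The others should lie in a small hidden set on which the comparator is zero. The difficulty is to keep that set hidden.

Start with lists of about $\sqrt d$ random coordinates. Merge $w$ lists, of which slightly fewer than $\sqrt w$ carry signal. Draw the remaining lists from a small hidden pool of decoys. The pool is large enough that two blocks rarely share a decoy, yet its members together cover only $o(d)$ coordinates.

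Merging multiplies the length by $w$ and the signal by about $\sqrt w$. We repeat it until the length is nearly $d$, at which point the signal is about $\sqrt d\cdot d^{1/4}$.

## 2 Related Work

**Long-term memory.** Bousquet and Warmuth (2002) treated finitely many experts. Koolen, Adamskiy and Warmuth (2012) asked for an extension to regression. Herbster, Pasteris and Tse (2020) gave an efficient kernel method whose regret grows as $\sqrt T$. The closest work is ABH, whose upper bound comes from the adaptive-regret method of Hazan and Seshadhri (2009). From ABH we take the comparator that alternates between a hidden point and the origin, and the use of the learner's gain as a test.

**Forecasting against many bets.** Lemma 4.3 is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005), with the product update of Cesa-Bianchi, Mansour and Stoltz (2007). We also use the log-determinant argument of Hazan, Agarwal and Kale (2007) and the standard dyadic decomposition of prefix sums. Kong et al. (2020) use pairwise comparisons of batches in mixed regression with random covariates.

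**Low-degree hardness.** We use the coordinate-degree framework of Hopkins (2018) and Kunisky (2024). Our planted problem draws on planted non-expanding sets (Applebaum, Barak and Wigderson, 2010) and on log-density thresholds (Bhaskara et al., 2010; Chlamtáč et al., 2017). Excluding rare dense configurations before bounding the likelihood ratio follows Dhawan, Mao and Wein (2023). Low-degree hardness does not imply polynomial-time hardness in general (S. Mao, 2026), so we conjecture hardness only for our specific problem.

## 3 Preliminaries

**Notation.** Logarithms are natural, and $\widetilde O$ hides powers of $\log(Td)$. The domain $\mathcal K$ is the unit ball $B_2^d$ or the cube $[-1,1]^d$. Its normal cone at $x$ is
$$N_{\mathcal K}(x)=\{\nu:\langle\nu,u-x\rangle\le0\text{ for all }u\in\mathcal K\}.$$

**Online learning protocol.** The learner commits to $x_t$ before seeing any part of $f_t$, including $\ell_t$. It is efficient if it uses $\mathrm{poly}(T,d)$ arithmetic operations.

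**Definition 3.1 (Tracking regret).** $\mathsf{Reg}_T(\mathcal A;m,k)$ is the largest regret of $\mathcal A$ against a path in $\mathcal K^T$ with at most $k$ switches and at most $m$ distinct points.

**Definition 3.2 (Diagonal curvature).** Let $0<\beta\le1/2$. A differentiable loss $f$ is *$\beta$-diagonal* if, for each $x\in\mathcal K$, there is $h\in[0,1]^d$ such that $\nabla f(x)\nabla f(x)^\top\preceq\operatorname{diag}(h)$ and
$$f(u)\ge f(x)+\langle\nabla f(x),u-x\rangle+\beta\sum_\ell h_\ell(u_\ell-x_\ell)^2\qquad\text{for all }u\in\mathcal K.$$
After playing $x$, the learner can compute $\nabla f(x)$ and $h$.

Coordinate losses are $\frac12$-diagonal, with $h=e_\ell/4$. So is every 1-exp-concave quadratic with a diagonal Hessian bounded by $I$. If $\varphi$ is differentiable, 1-Lipschitz and $\alpha$-exp-concave on $[-1,1]$, then $\varphi(x_\ell)$ qualifies with $h=\varphi'(x_\ell)^2e_\ell$ and $\beta=\frac14\min\{\frac18,\alpha\}$ (Hazan, Agarwal and Kale, 2007, Lemma 3).

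## 4 Upper Bound

**Theorem 4.1.** *Suppose all losses are $\beta$-diagonal, and let $L=3\log(3Td)$. There is a deterministic efficient learner $\mathcal A$ such that, simultaneously for all $m$ and $k$,*
$$\mathsf{Reg}_T(\mathcal A;m,k)\le\frac{114L^{5/2}}{\beta}\Big(d\sqrt{m(k+1)}+(k+1)d^{3/4}\Big)+6.$$

We need two auxiliary lemmas, proved in Appendix B. The first handles the boundary of $\mathcal K$ while keeping the curvature diagonal.

**Lemma 4.2.** *After round $t$, the learner can compute $g_t\in\mathbb R^d$ and $h_t\in[0,1]^d$ such that:*

1. *$f_t(x_t)-f_t(u)\le2\sum_\ell\big[g_{t\ell}(u_\ell-x_{t\ell})-\beta h_{t\ell}(u_\ell-x_{t\ell})^2\big]$ for all $u\in\mathcal K$;*
2. *$\langle g_t,a\rangle^2\le\sum_\ell h_{t\ell}a_\ell^2$ for all $a\in\mathbb R^d$;*
3. *$\langle g_t,\nu\rangle\le0$ for all $\nu\in N_{\mathcal K}(x_t)$.*

A *bet* is a rule that specifies, before each round $t$, a map $a_t:[-1,1]^d\to\mathbb R^d$ with $\|a_t(x)\|_2\le1/2$. Its $\ell$-th component must be an affine function of $x_\ell$ alone.

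**Lemma 4.3.** *Given $n_0$ efficiently computable bets, a deterministic learner running in time $\mathrm{poly}(n_0,T,d)$ can ensure, for every bet and every $\tau\le T$,*
$$\sum_{t\le\tau}\langle g_t,a_t(x_t)\rangle\le\log(en_0)+\sum_{t\le\tau}\sum_\ell h_{t\ell}\,a_{t\ell}(x_t)^2.\tag{1}$$

**A norm on functions of one coordinate.** Let $p=\lceil\log_2(Td+1)\rceil$. Let $\mathcal G$ consist of equally spaced points $-1=v_1<\dots<v_{2^p}=1$. For $F:\mathcal G\to\mathbb R$, set $F(v_0)=0$ and
$$\|F\|_*^2=\sum_{i=0}^p\sum_{j=1}^{2^{p-i}}\big(F(v_{j2^i})-F(v_{(j-1)2^i})\big)^2.$$
This is a Hilbert norm, and we denote its inner product by $\langle\cdot,\cdot\rangle_*$. Each value of $F$ is a sum of at most $p+1\le L$ of the displayed increments. Therefore
$$\|F\|_\infty\le\sqrt L\,\|F\|_*.\tag{2}$$
Now suppose $F$ is monotone on an interval of $\mathcal G$ and zero elsewhere. For each $i$, its absolute increments sum to at most $4\|F\|_\infty$. For such $F$,
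$$\|F\|_*\le4\sqrt L\,\|F\|_\infty.\tag{3}$$

**Truncated residuals.** Set
$$\Lambda=\frac{2L}{\beta^2}\ge8,\qquad P=64\Lambda L^2,\qquad R=5\sqrt{LP},\qquad\eta=\frac1{5P}.$$
For $s\le t$ and $y\in[-1,1]$, define a function on $\mathcal G$ by
$$\phi_{s,t,\ell}[y](v)=(v-y)\cdot\mathbf 1\Big\{\sum_{\tau=s}^{t-1}h_{\tau\ell}(v-x_{\tau\ell})^2\le\Lambda\Big\}.$$
It is affine in $y$ and known before round $t$. By convexity the indicator selects an interval of $\mathcal G$, so (3) applies and gives $\|\phi_{s,t,\ell}[y]\|_*\le8\sqrt L$.

For a time interval $I$ starting at $s$, put
$$W_{I,\ell}=\sum_{t\in I}g_{t\ell}\,\phi_{s,t,\ell}[x_{t\ell}],\qquad
\rho_{I,\ell}(v)=\sum_{t\in I}\big[g_{t\ell}(v-x_{t\ell})-\beta h_{t\ell}(v-x_{t\ell})^2\big].$$
Let $\overline W$ denote the projection of $W$ onto the $\|\cdot\|_*$-ball of radius $R$.

**The learner.** Apply Lemma 4.3 to the following bets. Each has a starting time $s\in[T]$ and is zero before round $s$.

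- **(a)** For each $\ell$ and $v\in\mathcal G$: $\;a_t(x)=\frac\beta2(v-x_\ell)e_\ell$.
- **(b)** For each $\ell$: $\;a_t(x)=\eta\,\langle\overline W_{[s,t-1],\ell},\phi_{s,t,\ell}[x_\ell]\rangle_*\,e_\ell$.
- **(c)** For each interval $I$ ending before $s$: $\;a_t(x)=\frac{\eta}{\sqrt d}\sum_\ell\langle\overline W_{I,\ell},\phi_{s,t,\ell}[x_\ell]\rangle_*\,e_\ell$.

These are valid bets, since $\beta\le1/2$ and $8\eta R\sqrt L=\Lambda^{-1/2}\le1/2$. There are $n_0\le6(Td)^3$ of them, so the learner is efficient and $\log(en_0)\le L$.

**Lemma 4.4.** *For all $s$ and $\ell$, we have $\sum_{t=s}^Th_{t\ell}\|\phi_{s,t,\ell}[x_{t\ell}]\|_*^2\le P$.*

*Proof.* Let $\omega_t=\sqrt{h_{t\ell}}\,(1,-x_{t\ell})^\top$, $\Sigma_t=I_2+\sum_{\tau=s}^t\omega_\tau\omega_\tau^\top$ and $\bar v=(v,1)^\top$. If the indicator in $\phi_{s,t,\ell}$ equals one at $v$, then $\bar v^\top\Sigma_t\bar v\le2+\Lambda+4\le2\Lambda$. For such $v$, Cauchy–Schwarz gives
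$$h_{t\ell}(v-x_{t\ell})^2=\langle\omega_t,\bar v\rangle^2\le2\Lambda\,\omega_t^\top\Sigma_t^{-1}\omega_t.$$
Moreover,
$$\omega_t^\top\Sigma_t^{-1}\omega_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
These terms sum to at most $\log\det\Sigma_T\le2\log(1+T)\le2L$. By (3), the sum in the lemma is at most $16L\cdot2\Lambda\cdot2L=P$. ∎

**Lemma 4.5.** *For all intervals $I$, all intervals $J$ disjoint from $I$, all $\ell$ and all $v\in\mathcal G$,*
$$\rho_{I,\ell}(v)\le W_{I,\ell}(v),\qquad\|W_{I,\ell}\|_*\le R,\qquad\sum_\ell\langle W_{I,\ell},W_{J,\ell}\rangle_*\le R^2\sqrt d.$$

*Proof.* **First inequality.** Applying (1) to bet (a) gives $\rho_{I',\ell}(v)\le2L/\beta=\beta\Lambda$ on every interval $I'$.

The indicator in $W_{I,\ell}(v)$ equals one on a prefix $I_1$ of $I$ and zero on the remainder $I_2$. If $I_2$ is empty, the claim follows by dropping the quadratic terms of $\rho$. Otherwise $\sum_{t\in I_1}h_{t\ell}(v-x_{t\ell})^2>\Lambda$, and
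$$\rho_{I,\ell}(v)=\rho_{I_1,\ell}(v)+\rho_{I_2,\ell}(v)\le\big(W_{I,\ell}(v)-\beta\Lambda\big)+\beta\Lambda.$$

**Second inequality.** Fix the start $s$ of $I$ and induct on its length. By the induction hypothesis, the projection in bet (b) is inactive throughout $I$. Write $\phi_t=\phi_{s,t,\ell}[x_{t\ell}]$. Then (1) and Lemma 4.4 give
$$\sum_{t\in I}g_{t\ell}\langle W_{[s,t-1],\ell},\phi_t\rangle_*\le L/\eta+\eta R^2P=10LP.$$
Lemma 4.2 gives $g_{t\ell}^2\le h_{t\ell}$. Expanding the square,
$$\|W_{I,\ell}\|_*^2\le\sum_{t\in I}g_{t\ell}^2\|\phi_t\|_*^2+20LP\le21LP\le R^2.$$

**Third inequality.** We may assume that $I$ precedes $J$. Take bet (c) for $I$, started at the first round of $J$. Its projections are inactive by the second inequality. Hence (1) and Lemma 4.4 give
$$\sum_\ell\langle W_{I,\ell},W_{J,\ell}\rangle_*\le\frac{L\sqrt d}{\eta}+\frac\eta{\sqrt d}\,dR^2P=10LP\sqrt d\le R^2\sqrt d.\qquad∎$$

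*Proof of Theorem 4.1.* Fix a comparator path. By Lemma 4.2, regret is at most $2\sum_I\sum_\ell\rho_{I,\ell}(u_{I,\ell})$, where $I$ ranges over the path's segments and $u_I$ is its value on $I$.

Round each $u_{I,\ell}$ to $\mathcal G$, moving it by at most $1/(Td)$. Each per-round summand of $\rho$ is 3-Lipschitz in $v$, so the bound changes by at most $6$.

Suppose a comparator point, with rounded value $u$, is used on $\kappa$ segments $I_1,\dots,I_\kappa$. Lemma 4.5, inequality (2) and Cauchy–Schwarz give
$$\sum_{j,\ell}\rho_{I_j,\ell}(u_\ell)
\le\sqrt{Ld}\,\Big(\sum_\ell\Big\|\sum_jW_{I_j,\ell}\Big\|_*^2\Big)^{1/2}
\le R\sqrt{Ld}\,\sqrt{\kappa d+\kappa^2\sqrt d}.$$
This is at most $R\sqrt L\,(d\sqrt\kappa+\kappa d^{3/4})$. Over the at most $m$ comparator points, $\sum\kappa\le k+1$ and $\sum\sqrt\kappa\le\sqrt{m(k+1)}$. Finally, $2R\sqrt L=80\sqrt2\,L^{5/2}/\beta\le114L^{5/2}/\beta$. ∎

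## 5 Computational Hardness for Coordinate Losses

Fix a depth $r\ge1$ and $\theta>0$, and let the integer $z$ tend to infinity. Hidden constants may depend on $r$ and $\theta$. Set
$$q=z^r,\quad w=zq^2,\quad b=w^{r+1},\quad d=z^2b^2,\quad n=\lceil d^\theta\rceil,\quad N=nq^r.$$
Choose an even constant $B$ with $z^{B/4}\ge zN$ for all $z\ge2$. With $Q_{-1}=1$, define
$$M_i=zw^{r-i+1}\ \ (0\le i<r),\qquad M_r=n,\qquad Q_i=zdN^3(2Q_{i-1})^{2Br}\ \ (0\le i\le r).$$
All of these quantities are polynomial in $z$.

**Instances.** The nodes at level $i$ form the set $V_i=[M_i]\times[Q_i]$. Level-0 nodes are *leaves* and have $b$ slots. All other nodes have $w$ slots. An instance $(\Gamma,X,Y)$ has the following entries.

- Each slot $(v,c)$ at level $i\ge1$ has entries $\Gamma(v,c)\in[M_{i-1}]$ and $X(v,c)\in[Q_{i-1}]$. It points to the node $(\Gamma(v,c),X(v,c))$ at level $i-1$.
- Each leaf slot $(v,c)$ has a coordinate $\Gamma(v,c)\in[d]$.
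- Each $j\in V_r$ and leaf slot $(v,c)$ have a label $Y(j,v,c)\in\{\pm1\}$.

**Null model.** All entries are independent and uniform.

**Planted model.** Start from a null instance $(\Gamma,X^0,Y^0)$ and perform three steps with fresh randomness.

1. *Grow a forest.* For each $g\in[n]$, choose a uniform root in $\{g\}\times[Q_r]$. Proceeding downward, each non-leaf forest node declares a uniformly random set of $q$ slots *live* and its other slots *dead*. Each live slot $(v,c)$ draws a uniform value $a$ from the alphabet of $X(v,c)$, and the node $(\Gamma(v,c),a)$ joins the forest. If two slots produce the same node, declare a *collision* and stop.

2. *Choose secrets.* Draw a uniform $\psi\in\{\pm1\}^d$ and uniform maps $s_i:[M_i]\to[Q_i]$ for $0\le i<r$. The nodes $(g,s_i(g))$ are the *decoys*.

3. *Plant.* If the forest is good, as defined below, overwrite the following entries. Otherwise change nothing.
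   - At each live slot, set $X$ to the drawn value.
   - At each dead slot $(v,c)$ at level $i$, set $X(v,c)=s_{i-1}(\Gamma(v,c))$.
   - For each forest leaf $v$ with root $j$, set $Y(j,v,c)=\psi_{\Gamma(v,c)}$ for all $c$.

A forest is *good* if it has no collision and the following hold for every $t\le z^{1/4}$.

- **(G1)** Among the dead slots at any one level of any $t$ trees, at most $Bt$ share their $\Gamma$-value with another of these slots.
- **(G2)** Among the slots of any $t$ forest leaves, at most $Bt$ share their $\Gamma$-value with another of these slots.

Subscripts $0$ and $1$ refer to the null and planted models, respectively.

**Conjecture 5.1 (Planted forest).** *For every fixed $r$ and $\theta$, no randomized polynomial-time test identifies both models with probability tending to one.*

Say that a statistic has *degree at most $D$* if, for each fixed $\Gamma$, it is a sum of functions that each depend on at most $D$ entries of $(X,Y)$. This class includes all degree-$D$ polynomials in the bits of the instance. Our evidence for the conjecture is the following unconditional theorem, proved in Appendix A.3.

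**Theorem 5.2 (Low-degree lower bound).** *Every statistic $Z$ of degree at most $z^{1/4}/2$ satisfies*
$$|\mathbb E_1Z-\mathbb E_0Z|\le O(z^{-1/2})\sqrt{\operatorname{Var}_0Z}.$$

**Theorem 5.3 (Computational lower bound).** *Assume Conjecture 5.1, and fix $\theta>0$ and $0<\varepsilon<3/4$. No randomized polynomial-time learner guarantees*
$$\mathbb E[\mathsf{Reg}_T(\mathcal A;2,k)]=\widetilde O(kd^{3/4-\varepsilon})$$
*on all sequences of coordinate losses on $B_2^d$ with $k=\Theta(d^\theta)$ and $T=\mathrm{poly}(d)$. In particular, taking $\theta$ large excludes every guarantee $\widetilde O(d^C+kd^{3/4-\varepsilon})$ with constant $C$.*

**Reduction construction.** Create one block for each $j\in V_r$. For each distinct leaf $v$ reachable from $j$ and each $c\in[b]$, the block contains a *run* of $J=2d+1$ rounds with losses
$$\tfrac18\big(x_{\Gamma(v,c)}-\xi_\tau\big)^2,\qquad\tau\in[J].$$
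The signs $\xi\in\{\pm1\}^J$ are uniform subject to having majority $Y(j,v,c)$, independently across runs.

After the last block, pad to length $T=|V_r|w^rbJ$ with fresh uniform labels on coordinate 1. Distinct runs use distinct entries of $Y$. Under the null model, all $T$ labels are therefore independent uniform signs, independent of the coordinates.

**Comparator and gain.** Let $\mathcal D\subseteq[d]$ be the set of coordinates reachable from a decoy through the original pointers $X^0$. Define
$$u_\ell=\frac{\psi_\ell}{2\sqrt J}\,\mathbf 1\{\ell\notin\mathcal D\}.$$
Then $\|u\|_2<1$. The comparator plays $u$ on the blocks of the $n$ roots and plays the origin elsewhere. It uses two points and at most $k=2n$ switches. Write
$$\Delta=\sum_t\big(f_t(0)-f_t(u_t)\big),\qquad G=\sum_t\big(f_t(0)-f_t(x_t)\big).$$
The next two lemmas are proved in Appendix A.

**Lemma 5.4.** *The forest is good with probability $1-O(1/z)$.*

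**Lemma 5.5.** *Under the planted model, $\Delta\ge S:=Nb/100$ with probability $1-O(1/z)$.*

*Proof of Theorem 5.3.* We have $bq^r=z^{3r^2+3r+1}$ and $d=z^{4r^2+6r+4}$. Therefore
$$S=\frac{kd^{c_r}}{200},\qquad c_r=\frac{3r^2+3r+1}{4r^2+6r+4}\longrightarrow\frac34.$$
Choose $r$ with $c_r>3/4-\varepsilon$. Since $T=\mathrm{poly}(d)$, a learner with the stated guarantee has expected regret at most $S/4$ for large $z$.

We now follow the testing argument of ABH. Run $T^3$ independent copies of the learner on the same losses, and let $\overline G$ be their average gain. Output "planted" when $\overline G\ge S/2$.

For any loss sequence with $\Delta\ge S$, each copy has expected gain at least $3S/4$. Also $|G|\le T/2$, so $\overline G$ has variance at most $1/(4T)$. Chebyshev's inequality and Lemma 5.5 show that the test succeeds under the planted model with probability $1-o(1)$.

Under the null model, a prediction $y$ gains $y\xi/4-y^2/8$ for a fresh uniform sign $\xi$. Since $\cosh(y/4)e^{-y^2/8}\le1$, successive conditioning gives $\mathbb E_0e^G\le1$. Convexity gives $\mathbb E_0e^{\overline G}\le1$, so the test errs with probability at most $e^{-S/2}$. This contradicts Conjecture 5.1. ∎

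## 6 Conclusion and Future Work

For coordinate losses, an efficient learner pays at most $\widetilde O(d^{3/4})$ per switch after a one-time cost of $\widetilde O(md^{5/4})$. Under HPC alone, the optimal per-switch exponent therefore lies in $[1/2,3/4]$. Under Conjecture 5.1, whose low-degree version we proved, it equals $3/4$.

Two questions remain. The first is whether the lower bound follows from an established average-case assumption. The second is whether the term $d\sqrt{mk}$ can be replaced by $md$, which would also settle the range $k<\sqrt d$.

## AI Disclosure

This paper and its proofs were produced by an AI system. They have not been checked by a human referee.

## A Proofs for the Hardness Construction

### A.1 Proof of Lemma 5.4

Each level has at most $N$ forest nodes, and their second components are independent and uniform. A collision therefore has probability at most $rN^2/Q_0=O(1/z)$.

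Condition on a collision-free forest down to level $i$ and, if $i\ge1$, on its live slots at that level. The $\Gamma$-values at level $i$ are still independent and uniform. For $i\ge1$, one tree has at most $q^{r-i}w$ dead slots at that level, and $(q^{r-i}w)^2\le M_{i-1}/z$. For $i=0$, one leaf has $b$ slots, and $b^2\le d/z$.

Thus each instance of (G1) or (G2) concerns $\mu$ balls thrown into $M$ bins, with $\mu^2/M\le t^2/z\le z^{-1/2}$. A violation requires at least $Bt/2$ balls to land in already occupied bins. Its probability is at most
$$\binom{\mu}{Bt/2}\Big(\frac\mu M\Big)^{Bt/2}\le z^{-Bt/4}\le(zN)^{-t}.$$
There are at most $N^t$ choices of $t$ trees or leaves. Summing over these choices, over $t\ge1$ and over the levels gives $O(1/z)$. ∎

### A.2 Proof of Lemma 5.5

**Step 1: Decoys cover few coordinates.** For $i<r$, let $\mathcal R_i$ be the set of level-$i$ nodes that are decoys or are reachable from decoys through $X^0$. For large $z$,
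$$|\mathcal R_i|\le\sum_{i'=i}^{r-1}M_{i'}w^{i'-i}\le rzb\le d.$$
In particular, $|\mathcal D|\le rzb^2=rd/z$.

Given $\Gamma$, $X^0$ and the secrets, each forest node at level $i$ lies in $\mathcal R_i$ with probability at most $d/Q_i$. So the forest avoids every $\mathcal R_i$ with probability $1-O(1/z)$. On this event, planting changes no pointer at or below a decoy.

**Step 2: Most forest coordinates avoid $\mathcal D$.** The forest and the sets $\mathcal R_i$ are independent of the coordinates assigned to leaf slots. Condition on them, assuming that there is no collision and that the event of Step 1 holds.

The $Nb$ coordinates of the forest leaves are then uniform and independent of $\mathcal D$. By Markov's inequality, at least half of them avoid $\mathcal D$, except with probability $2r/z$. By Lemma 5.4 and a union bound, we may also assume that the forest is good.

**Step 3: Gain.** Consider the block of a root $j$. A path from $j$ either uses only live slots, or reaches a decoy through its first dead slot. In the second case it ends at a coordinate in $\mathcal D$, where $u$ vanishes.

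Hence the only runs that contribute to $\Delta$ are those of forest leaves under their own root, with coordinate $\ell\notin\mathcal D$. There are at least $Nb/2$ such runs. Each has majority $\psi_\ell$, so its gain is
$$\frac18\Big(\frac{|\Xi|}{\sqrt J}-\frac14\Big),$$
where $\Xi$ is distributed as a sum of $J$ independent signs.

Hölder's inequality and $\mathbb E\Xi^4\le3J^2$ give $\mathbb E|\Xi|\ge\sqrt{J/3}$. The gains are therefore independent, with mean at least $1/25$ and variance at most $1/64$. Chebyshev's inequality gives $\Delta\ge Nb/100$, except with probability $O(1/(Nb))$. ∎

### A.3 Proof of Theorem 5.2

Fix any $\Gamma$. Put $D=\lfloor z^{1/4}/2\rfloor$ and $\zeta=q/w$, so that $w\zeta^2=1/z$.

**Step 1: Two independent plantings.** Index the entries of $(X,Y)$ by $e$. Let $E_e$ be the value of entry $e$ and $\Omega_e$ the size of its alphabet. A planting is a random partial assignment $\pi$, which is empty when the forest is not good. The likelihood ratio is
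$$\mathbb E_\pi\prod_{e\in\operatorname{dom}\pi}\Omega_e\mathbf 1\{E_e=\pi_e\}
=\mathbb E_\pi\sum_{A\subseteq\operatorname{dom}\pi}\ \prod_{e\in A}\big(\Omega_e\mathbf 1\{E_e=\pi_e\}-1\big).$$
Under the null model, terms with different sets $A$ are orthogonal. Terms with $|A|>D$ are orthogonal to every statistic of degree at most $D$. The part with $1\le|A|\le D$ has squared norm
$$\Psi=\mathbb E_{\pi,\pi'}\sum_{\substack{A\subseteq\operatorname{dom}\pi\cap\operatorname{dom}\pi'\\1\le|A|\le D}}\ \prod_{e\in A}\chi_e,
\qquad\chi_e=\Omega_e\mathbf 1\{\pi_e=\pi'_e\}-1,$$
where $\pi,\pi'$ are independent given $\Gamma$.

We show that $\Psi=O(1/z)$ uniformly in $\Gamma$. The theorem then follows by applying Cauchy–Schwarz to $Z-\mathbb E_0Z$ and averaging over $\Gamma$.

**Step 2: Shapes.** Fix the two forests $F,F'$. We may assume that both are good. Each slot of a node of $F$ corresponds to exactly one entry of $\operatorname{dom}\pi$, so we regard $A$ as a set of slots. Split it into three parts:

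- $A_=$ contains the slots that are live in both forests with equal values;
- $A_{\ne}$ contains the slots that are live in both forests with different values;
- $A_*$ contains the remaining slots, including all leaf slots.

Let $U$ consist of the nodes that own a slot of $A$, together with the nodes to which $A_=$ points. Then $U$ lies in both forests, and $|U|\le2D\le z^{1/4}$.

The *shape* of $A$ is $\sigma=(U,A_=,A_{\ne})$, together with the values on $A_=$. A node of $U$ is a *head* if no slot of $A_=$ points to it. Every node of $U$ is a head or descends from one through $A_=$. Write $i(v)$ for the level of $v$.

**Step 3: Averaging over the secrets.** Call a slot of a level-$i$ node of $U$ *paired* in either of the following cases.

- $i=0$, and it shares its $\Gamma$-value with another leaf slot of $U$.
- $i\ge1$, and in one of the two forests it is dead and shares its $\Gamma$-value with another level-$i$ slot of $U$ that is dead in the same forest.

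Suppose $e\in A_*$ is not paired. Then $\pi_e$ or $\pi'_e$ is a uniform secret symbol that appears in no other factor. Averaging over this symbol makes the product zero. So only sets $A_*$ of paired slots contribute.

By (G2), at most $B|U|$ leaf slots are paired, and each has $|\chi_e|=1$. For $i\ge1$, let $H_i$ be the number of heads at levels $i$ and above. In either forest, the level-$i$ nodes of $U$ lie in at most $H_i$ trees. By (G1), at most $2BH_i$ slots at level $i$ are paired, and each has $|\chi_e|\le Q_{i-1}$.

For a fixed shape, the sum over all choices of $A_*$ of $|\mathbb E\prod_{e\in A_*}\chi_e|$ is therefore at most
$$2^{B|U|}\prod_{i=1}^r(2Q_{i-1})^{2BH_i}\le2^{B|U|}\prod_{\text{heads }v}(2Q_{i(v)-1})^{2Br}.\tag{4}$$
The other factors do not depend on the secrets. They satisfy $|\chi_e|\le\Omega_e$ on $A_=$ and $|\chi_e|=1$ on $A_{\ne}$.

**Step 4: Probability of a shape.** Say that a forest *contains* $\sigma$ if it is good, includes $U$, has all slots of $A_=\cup A_{\ne}$ live, and takes the prescribed values on $A_=$. We claim that
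$$\Pr[F\text{ contains }\sigma]\le\zeta^{|A_=|+|A_{\ne}|}\prod_{e\in A_=}\frac1{\Omega_e}\prod_{\text{heads }v}\frac N{Q_{i(v)}}.\tag{5}$$

Reveal the forest from the top. Any $t$ prescribed top-level nodes are all roots with probability at most $Q_r^{-t}$. Given the forest nodes at level $i\ge1$, any $t$ prescribed slots of these nodes are all live with probability at most $\zeta^t$.

Given the live slots, their values are independent and uniform. Each slot of $A_=$ must take one prescribed value. Each head at level $i-1$ must be produced by another live slot, and distinct heads need distinct slots. There are at most $N$ choices of slot for each head, and a chosen slot succeeds with probability at most $1/Q_{i-1}$. Multiplying over the levels proves (5).

**Step 5: Summing over shapes.** Both forests must contain $\sigma$, and they are independent. Combining Step 3 with the square of (5) gives
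$$\Psi\le\sum_\sigma2^{B|U|}\,\zeta^{2|A_{\ne}|}\prod_{e\in A_=}\frac{\zeta^2}{\Omega_e}\prod_{\text{heads }v}\lambda_{i(v)},
\qquad\lambda_i=\frac{N^2(2Q_{i-1})^{2Br}}{Q_i^2}.$$

A shape is specified by a nonempty set of heads and the part grown below each head. Let $\tau_i$ be the total weight of all such parts below one fixed level-$i$ node, including that node's factor $2^B$ and excluding $\lambda_i$.

Each slot is unused, lies in $A_{\ne}$, or lies in $A_=$ with one of $Q_{i-1}$ values. Hence $\tau_0=2^B$ and
$$\tau_i\le2^B\big(1+\zeta^2+\zeta^2\tau_{i-1}\big)^w\le2^B\exp\Big(\frac{1+\tau_{i-1}}z\Big).$$
By induction, $\tau_i\le2^{B+1}$ for all large $z$. The definition of $Q_i$ gives $|V_i|\lambda_i=M_i/(zdN)\le1/z$. Therefore
$$\Psi\le\prod_{i=0}^r(1+\lambda_i\tau_i)^{|V_i|}-1\le\exp\Big(\frac{(r+1)2^{B+1}}z\Big)-1=O(1/z).\qquad∎$$

## B Auxiliary Lemmas for the Learner

### B.1 Proof of Lemma 4.2

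Drop the index $t$. Let $g^0=-\nabla f(x)$, and let $h^0$ be the vector from Definition 3.2. Note that $\|g^0\|_2\le1$.

**The cube.** Set to zero each $g^0_\ell$ with $|x_\ell|=1$ and $g^0_\ell x_\ell>0$. Let $g$ be half of the resulting vector, and let $h=h^0/2$. The removed terms satisfy $g^0_\ell(u_\ell-x_\ell)\le0$, which proves the first property. Zeroing coordinates preserves $g^0(g^0)^\top\preceq\operatorname{diag}(h^0)$, which proves the second. The third holds by construction.

**The ball.** Let $c=\max\{0,\langle g^0,x\rangle\}$ if $\|x\|_2=1$, and let $c=0$ otherwise. Then $0\le c\le1$. Put
$$g=\tfrac12(g^0-cx),\qquad h_\ell=\tfrac12(h^0_\ell+c).$$
For $u\in B_2^d$,
$$c\langle x,u-x\rangle\le-\tfrac c2\|u-x\|_2^2\le-\beta c\|u-x\|_2^2,$$
which gives the first property. The second follows from
$$\langle g,a\rangle^2\le\tfrac12\langle g^0,a\rangle^2+\tfrac12c^2\|a\|_2^2\le\sum_\ell h_\ell a_\ell^2.$$
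On the boundary $\langle g,x\rangle\le0$, which gives the third. ∎

### B.2 Proof of Lemma 4.3

Give each bet initial weight one. After round $t$, multiply its weight by $1+\langle g_t,a_t(x_t)\rangle$. This factor lies in $[1/2,3/2]$, since $\|g_t\|_2\le1$ by Lemma 4.2.

Before round $t$, let $\bar a$ be the weighted average of the maps $a_t$. It is the gradient of a separable quadratic $\Phi$. It is also 1-Lipschitz, and $\Phi$ varies by at most $\sqrt d$ on $\mathcal K$.

Starting from the origin, iterate $x^+=\Pi_{\mathcal K}(x+\bar a(x))$. The vector $\nu=x+\bar a(x)-x^+$ belongs to $N_{\mathcal K}(x^+)$. This fact and smoothness give
$$\Phi(x^+)\ge\Phi(x)+\tfrac12\|x^+-x\|_2^2,\qquad\|\bar a(x^+)-\nu\|_2\le2\|x^+-x\|_2.$$
Within $O(T^2\sqrt d)$ iterations, some step has length at most $1/(2T)$. Play the endpoint $x^+$ of that step as $x_t$.

By the third property of Lemma 4.2,
$$\langle g_t,\bar a(x_t)\rangle\le\langle g_t,\nu\rangle+1/T\le1/T.$$
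The total weight therefore grows by a factor of at most $1+1/T$ per round, so every weight remains at most $en_0$. Take logarithms, use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and apply the second property of Lemma 4.2. This yields (1). ∎
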